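# The Price of the Counter: Minimax Rates for DREM-Based Distributed Estimation under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a bounded parameter of dimension $d\ge2$ can be estimated from the messages of stochastic dynamic regressor extension and mixing (DREM). The estimator of Yan and Ishii (2023) uses a counter so that no measurement enters two of the messages it reads. We determine what this costs when the regressors come from unknown local output feedback with $s\ge0$ bounded derivatives. The noises are Gaussian, the regressors are bounded, and every DREM determinant is bounded away from zero. The estimator sees only DREM messages, at times fixed in advance. For $M$ messages with no measurement in common, the minimax mean-square error is of exact order $M^{-2(s+1)/(2s+d+4)}$. Thus the counter turns a linear regression into a problem with a curse of dimensionality. The optimal rate is attained by a determinant-weighted mode of the messages. We further show that the rate $M^{-1}$ remains impossible if each measurement enters at most $d-1$ messages, and that it is attained when all messages are read.

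## 1. Introduction

In distributed parameter estimation, a poorly excited sensor has to rely on what its neighbors send. One way to form such messages is the DREM procedure of Aranovskiy et al. (2017), which converts $d$ consecutive measurements into one scalar regression for each entry of the parameter.

Yan and Ishii (2023) brought this procedure to networks with Gaussian observation noises. Their sensors exchange DREM messages, and a counter discards any message whose window of measurements overlaps a window already used. They study mean-square convergence under a local persistent excitation (Local-PE) condition. A later version (Yan and Ishii, 2023b) drops the counter and uses diffusion under a cooperative excitation condition. Both works name feedback systems as a motivation, although the convergence proof for the counter treats the regressors as deterministic.

Feedback is well understood when the raw data are available. Least squares is then consistent under weak excitation, for one sensor (Lai and Wei, 1982) and for networks (Xie et al., 2020). For DREM, dependence between regressors and disturbances is a recognized source of bias. Glushchenko and Lastochkin (2023) remove it in continuous time by changing the extension step and using instrumental variables. These works analyze particular estimators. We know of no published result on the best accuracy that the DREM messages themselves permit under feedback.

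We answer this question for the counter. Our setting has bounded regressors, determinants bounded away from zero, and unknown local feedback with $s$ bounded derivatives. The estimator reads $M$ messages at prescribed times and sees nothing else. The minimax mean-square error is then as follows.

- If no measurement is reused, it is of exact order $M^{-2(s+1)/(2s+d+4)}$ (Theorems 1 and 2).
- If each measurement is used at most $r\le d-1$ times, it is at least of order $M^{-2(s+1)/(2s+2+\ell)}$, where $\ell=\lfloor(d-1)/r\rfloor$ (Theorem 3).
- If all messages are read, it is of order $M^{-1}$ (Theorem 4).

Without feedback, the rate $M^{-1}$ is attained even with the counter. The loss therefore comes from the combination of the two.

The first rate is the one known for estimating the mode of a density of smoothness $s+2$ (Tsybakov, 1990). Our estimator borrows from that literature: its first step is a weighted form of the histogram method analyzed by Arias-Castro et al. (2021). The lower bounds known for modes do not apply here, because they perturb a density freely, whereas we may only choose a causal feedback law. The main work is to construct feedback laws that make the regression as hard as mode estimation.

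*Notations:* We write $v'$ for the transpose, $|v|$ for the Euclidean norm, $\varphi_j$ for the standard Gaussian density on $\mathbb R^j$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the numbers $s,B$ introduced below.

## 2. Problem Formulation

Consider a receiver that hears $n\ge1$ sensors. Sensor $i$ observes

$$y_i(k)=\theta'\phi_i(k)+v_i(k),\qquad k\ge0,\tag{1}$$

where $\theta\in\Theta\triangleq[-1,1]^d$, $d\ge2$, and the $v_i(k)$ are independent standard Gaussian variables. The regressors are generated by a measurable *feedback law*

$$\phi_i(k)=F_{i,k}\big(\xi,y_i(0),\dots,y_i(k-1)\big).\tag{2}$$

Here $\xi$ collects exogenous signals, such as references and dithers, and is independent of the noises. The receiver knows neither $F$ nor $\xi$.

For $k\ge d-1$, let $W(k)\triangleq\{k-d+1,\dots,k\}$ be the window ending at $k$. Let $\Phi_i(k)$ have rows $\phi_i(k)',\dots,\phi_i(k-d+1)'$. The DREM *message* consists of

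$$\bar\delta_i(k)\triangleq\det\Phi_i(k),\qquad \bar y_i(k)\triangleq\operatorname{adj}(\Phi_i(k))\,[y_i(k),\dots,y_i(k-d+1)]'.$$

Fix an integer $s\ge0$ and a number $B\ge2$.

**Assumption 1.** The following hold for all sensors, all times, and all values of the arguments in (2).

1. $|\phi_i(k)|\le B$.
2. $|\bar\delta_i(k)|\ge1$ for $k\ge d-1$.
3. If $s\ge1$, then $F_{i,k}$ is $s$ times continuously differentiable in its last $\min(k,d-1)$ output arguments. Its partial derivatives of orders $1,\dots,s$ in these arguments have norm at most $B$.

Item 2 implies the Local-PE condition with an excitation window of length one. Our lower bounds therefore also hold over the larger class of bounded Local-PE regressors.

**Definition 1.** A *schedule* is a nonempty deterministic set $\mathcal K\subseteq\{d-1,\dots,T\}$. Its *reuse number* is

$$r(\mathcal K)\triangleq\max_t\ \#\{k\in\mathcal K:t\in W(k)\}\in\{1,\dots,d\}.$$

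Its *minimax risk* is

$$\mathcal R(\mathcal K)\triangleq\inf_{\hat\theta}\ \sup_{\theta,F,\xi}\ \mathbb E|\hat\theta-\theta|^2.$$

The infimum is over all measurable functions of the $M\triangleq n\,\#\mathcal K$ messages sent at times in $\mathcal K$. The supremum is over $\theta\in\Theta$, all distributions of $\xi$, and all feedback laws satisfying Assumption 1.

Under Assumption 1, the counter of Yan and Ishii (2023) permits updates exactly at the times $d,2d+1,3d+2,\dots$. This is a schedule with reuse number one and $M=n\lfloor(T+1)/(d+1)\rfloor$. Hence $\mathcal R(\mathcal K)$ bounds what can be gained by any change of their step sizes, weights or update rule.

## 3. Estimation Algorithm Design

### 3.1 Stochastic DREM under feedback

Define $z_i(k)\triangleq\bar y_i(k)/\bar\delta_i(k)$. This is the unique point satisfying

$$\phi_i(t)'z_i(k)=y_i(t),\qquad t\in W(k).\tag{3}$$

By Assumption 1, the singular values of $\Phi_i(k)$ lie in $[\Lambda^{1-d},\Lambda]$, where $\Lambda\triangleq B\sqrt d$.

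Suppose that (2) does not involve the outputs. Given $\xi$, points from disjoint windows are then independent and unbiased, so their average has risk at most $C/M$.

Feedback destroys this property. For example, take $\theta=0$ and a window with successive regressors $(1,0)'$ and $(\epsilon\tanh y_1,1)'$. Then $z=(v_1,\ v_2-\epsilon v_1\tanh v_1)'$, whose mean is nonzero for $\epsilon\ne0$. The next lemma identifies a feature of the distribution that feedback cannot move.

**Lemma 1.** Suppose that Assumption 1 holds. Let $z,\delta$ be the point and determinant of one message. Condition on $\xi$ and on that sensor's noises before the window. There is a function $q$ such that

$$\mathbb E\big[G(z)/|\delta|\big]=\int G(x)q(x)\,dx\tag{4}$$

for every measurable $G\ge0$. With $\gamma\triangleq(2\pi)^{-d/2}$, it satisfies $0\le q\le\gamma$ and

$$c|x-\theta|^2\le\gamma-q(x)\le C|x-\theta|^2,\qquad x\in[-2,2]^d.\tag{5}$$

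If $s\ge1$, there is also a polynomial $P$ of degree at most $s+1$ with

$$|q(x)-P(x)|\le C|x-\theta|^{s+2},\qquad x\in[-2,2]^d.\tag{6}$$

*Proof.* Number the outputs in the window chronologically as $y=(y_1,\dots,y_d)'$. The regressor $\phi_l$ is a function of $y_1,\dots,y_{l-1}$. Let $\Psi(y)$ have rows $\phi_l'$, so that $z(y)=\Psi(y)^{-1}y$. We first show that

$$\int\frac{G(z(y))}{|\det\Psi(y)|}\,dy=\int G(x)\,dx.\tag{7}$$

Let $A_l\triangleq\{x:\phi_j'x=y_j,\ j\le l\}$, and let $V_l$ be the $l$-dimensional volume spanned by $\phi_1,\dots,\phi_l$, with $V_0=1$. Put $I_l\triangleq V_l^{-1}\int_{A_l}G$, using Lebesgue measure on $A_l$.

The vector $\phi_l$ does not depend on $y_l$, and its projection on the direction space of $A_{l-1}$ has length $V_l/V_{l-1}>0$. Fubini's theorem on $A_{l-1}$ therefore gives $\int I_l\,dy_l=I_{l-1}$. Applying this for $l=d,\dots,1$ proves (7).

Next define $Y(x)$ recursively by $Y_l=\phi_l(Y_1,\dots,Y_{l-1})'x$. By (3), $Y(z(y))=y$. The density of $y$ is

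$$\varphi_d(y-\Psi(y)\theta)=\varphi_d\big(\Psi(y)(z(y)-\theta)\big).$$

Thus (7), applied to $Gq$, gives (4) with

$$q(x)=\varphi_d\big(\Psi(Y(x))(x-\theta)\big).$$

The bounds on the singular values give (5).

Finally, let $s\ge1$. By the chain rule, $\Psi(Y(x))$ has derivatives up to order $s$ bounded by $C$ on $[-2,2]^d$. Let $\Psi_0$ be its Taylor polynomial of degree $s-1$ at $\theta$. Replacing $\Psi(Y(x))$ by $\Psi_0(x)$ changes the exponent in $q$, and hence $q$, by at most $C|x-\theta|^{s+2}$. Then (6) holds with $P$ the Taylor polynomial of degree $s+1$ at $\theta$ of the smooth function $\varphi_d(\Psi_0(x)(x-\theta))$. ∎

Identity (4) is related to the Rice-type formulas for the density of a root of an estimating equation (Skovgaard, 1990). It shows that, after weighting by $1/|\delta|$, the true parameter is the *mode* of the messages under every admissible feedback law.

### 3.2 The proposed algorithm

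Let $r(\mathcal K)=1$. List the messages as $(z_m,\delta_m)$, $m=1,\dots,M$, sensor by sensor and chronologically within each sensor. The constant $L=L(d,s,B)$ below is fixed in the proof of Theorem 1.

**Algorithm 1** (Determinant-weighted mode).

1. Set $h=2/\lceil M^{1/(2s+d+4)}\rceil$ and partition $\Theta$ into cubic cells of side $h$.
2. Find a cell $\hat Q$ maximizing $\sum_m\mathbf 1\{z_m\in Q\}/|\delta_m|$. If $s=0$, return its center.
3. If $s\ge1$, let $D=D(\hat Q)$ be the concentric closed cube of side $Lh$. Take an $L^2(D)$-orthonormal basis $\{\pi_\nu\}$ of the polynomials of degree at most $s+1$, and form
$$\hat P_D\triangleq\sum_\nu\Big(\frac1M\sum_m\frac{\mathbf 1\{z_m\in D\}\,\pi_\nu(z_m)}{|\delta_m|}\Big)\pi_\nu.$$
4. Return a maximizer $\hat\theta_D$ of $\hat P_D$ on $D\cap\Theta$.

Ties are broken lexicographically.

## 4. Performance Analysis

We first bound the error of Algorithm 1. We then show that its rate cannot be improved, and finally examine how much reuse is needed to recover the rate $M^{-1}$.

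### 4.1 Convergence rate of the algorithm

**Theorem 1.** Suppose that Assumption 1 holds and $r(\mathcal K)=1$. For every $\theta\in\Theta$, Algorithm 1 satisfies

$$\mathbb E|\hat\theta-\theta|^2\le CM^{-2(s+1)/(2s+d+4)}.$$

*Proof.* We have $1\le Mh^{2s+d+4}\le C$, so it suffices to prove the bound $Ch^{2s+2}$. Since $\Theta$ is bounded, we may assume that $h$ is small.

Let $\mathcal G_m$ be generated by $\xi$, all noises of the earlier sensors in the list, and the current sensor's noises before the $m$-th window. The windows are disjoint, so the first $m-1$ messages are $\mathcal G_m$-measurable. Lemma 1 applies conditionally on $\mathcal G_m$. Denote the resulting functions by $q_m$ and $P_m$.

Let $Q_0$ be the cell containing $\theta$, and let $Q$ be a cell at distance $\rho_Q\ge L_0h$ from $\theta$. Define

$$X_m\triangleq\big(\mathbf 1\{z_m\in Q\}-\mathbf 1\{z_m\in Q_0\}\big)/|\delta_m|.$$

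If the constant $L_0$ is large enough, then (4), (5) and $|\delta_m|\ge1$ give

$$|X_m|\le1,\qquad \mathbb E[X_m\mid\mathcal G_m]\le-c_1h^d\rho_Q^2,\qquad \mathbb E[X_m^2\mid\mathcal G_m]\le h^d.$$

Decrease $c_1>0$ so that $\zeta\triangleq c_1\rho_Q^2/2\le1$ for all cells. Using $e^x\le1+x+x^2$ on $[-1,1]$ and conditioning successively, we obtain

$$\mathbb P(\hat Q=Q)\le\mathbb E\,e^{\zeta\sum_mX_m}\le\exp(-cMh^d\rho_Q^4).\tag{8}$$

If $s=0$, the right side is at most $\exp(-c(\rho_Q/h)^4)$. At most $Cj^d$ cells lie within distance $jh$ of $\theta$. Hence

$$\mathbb E|\hat\theta-\theta|^2\le Ch^2\Big(1+\sum_{j\ge1}j^{d+2}e^{-cj^4}\Big)\le Ch^2.$$

Now let $s\ge1$ and take $L=2L_0+1$. By (8),

$$\mathbb P\big(\theta\notin D(\hat Q)\big)\le Ch^{-d}\exp(-ch^{-2s})\le Ch^{2s+2}.$$

Only a bounded number of the deterministic cubes $D(Q)$ contain $\theta$. It therefore suffices to show $\mathbb E|\hat\theta_D-\theta|^2\le Ch^{2s+2}$ for each such cube $D$.

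Let $\bar q$ and $\bar P$ be the averages of the $q_m$ and the $P_m$. The $\nu$-th coefficient of $\hat P_D$ differs from $\int_D\pi_\nu\bar q$ by an average of $M$ martingale differences. By (4), each has second moment at most $\gamma$. Orthogonal projection is a contraction and fixes $\bar P$, so (6) gives

$$\mathbb E\|\hat P_D-\bar P\|_{L^2(D)}^2\le C\big(M^{-1}+h^{2s+d+4}\big)\le Ch^{2s+d+4}.$$

Put $\Delta\triangleq\sup_D|\nabla(\hat P_D-\bar P)|$. Rescaling $D$ to the unit cube and using the equivalence of norms on polynomials of bounded degree, we get

$$\mathbb E\Delta^2\le Ch^{-d-2}h^{2s+d+4}=Ch^{2s+2}.$$

For small $h$, (5) and (6) imply $\bar P(\theta)-\bar P(x)\ge c|x-\theta|^2$ on $D$. Since $\hat P_D(\hat\theta_D)\ge\hat P_D(\theta)$,

$$c|\hat\theta_D-\theta|^2\le(\hat P_D-\bar P)(\hat\theta_D)-(\hat P_D-\bar P)(\theta)\le\Delta\,|\hat\theta_D-\theta|.$$

Thus $|\hat\theta_D-\theta|\le C\Delta$, which completes the proof. ∎

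### 4.2 Feedback laws that hide the parameter

We use Le Cam's two-point method (Tsybakov, 2009). Fix a unit vector $e$ and consider $\theta_\sigma=\sigma\tau e$, where $\sigma=\pm1$ and $0<\tau\le1$. Suppose that each $\theta_\sigma$ is paired with an admissible feedback law, and let $\mathbb P_\sigma$ be the distribution of the scheduled messages. Then

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\tfrac12\quad\Longrightarrow\quad\mathcal R(\mathcal K)\ge\tau^2/2.\tag{9}$$

Indeed, Pinsker's inequality gives $\int\min(d\mathbb P_+,d\mathbb P_-)\ge1/2$, while $|\hat\theta-\theta_+|^2+|\hat\theta-\theta_-|^2\ge2\tau^2$ always holds.

For Theorems 2 and 3 we take

$$\tau=\eta h^{s+1},\qquad 0<h\le1,$$

where $h$ will be chosen anew and $\eta\le1/4$ is a small constant. The feedback laws will be perturbations of the following deterministic sequence.

**Lemma 2.** Let $r=r(\mathcal K)\le d-1$ and $\ell=\lfloor(d-1)/r\rfloor$. Call a time *silent* if it is among the first $\ell$ times of some scheduled window. There are vectors $a(t)$, $t\ge0$, of norm $3/2$ such that:

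1. $e'a(t)=0$ at silent times, and $e'a(t)>0$ otherwise;
2. any $d$ consecutive vectors have determinant at least $(9/8)^{d/2}$ in absolute value.

*Proof.* We first show that no $d$ consecutive times are silent. Suppose that a maximal run of silent times starts at $t_0$ and reaches $t_0+d-1$. By maximality, these $d$ times are covered by the initial segments of windows starting among them. All those windows contain $t_0+d-1$, so there are at most $r$ of them. Their initial segments cover at most $r\ell<d$ times, a contradiction.

We now construct unit vectors with $e'a(t)\ge1/\sqrt2$ at all non-silent times. Regard negative times as non-silent and set $a(t)=e$ there. At time $t\ge0$, choose a unit vector $\nu$ orthogonal to the previous $d-1$ vectors, with $e'\nu\ge0$.

If $t$ is not silent, take $a(t)=(e+\nu)/|e+\nu|$. Its inner products with $e$ and $\nu$ are at least $1/\sqrt2$.

If $t$ is silent, one of the previous $d-1$ times is not. The vector at that time is orthogonal to $\nu$, so Bessel's inequality gives $(e'\nu)^2\le1/2$. Take for $a(t)$ the normalized projection of $\nu$ on $e^\perp$. Again $\nu'a(t)\ge1/\sqrt2$.

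Each vector is thus at distance at least $1/\sqrt2$ from the span of its $d-1$ predecessors. Multiplying all vectors by $3/2$ and applying Gram–Schmidt proves item 2. ∎

Since $(9/8)^{d/2}>1$, there is $\epsilon_0=\epsilon_0(d)\in(0,1/2]$ such that any regressors with

$$|\phi_i(t)-a(t)|\le\epsilon_0\quad\text{for all }i,t\tag{10}$$

satisfy items 1 and 2 of Assumption 1.

The first feedback device uses earlier noises to cancel the effect of $\sigma$. It fails only when those noises are all small. For $j\ge1$, fix a smooth function $\chi:\mathbb R^j\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$.

**Lemma 3.** Let $\theta=\theta_\sigma$ and $0\le j\le d-1$. Suppose that deterministic regressors $a_1,\dots,a_j\perp e$ of norm $3/2$ have produced the outputs $w\in\mathbb R^j$. For a vector $a$ of norm $3/2$ with $b\triangleq\tau e'a\ge0$, define

$$\tilde a\triangleq a+\sigma b\,\frac{1-\chi(w/h)}{|w|^2}\sum_{l=1}^jw_la_l,\qquad \beta\triangleq b\,\chi(w/h).\tag{11}$$

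If $j=0$ or $w=0$, this means $\tilde a=a$ and $\beta=b$. Then:

1. $\tilde a'\theta=\sigma b$, and $\tilde a'(z-\theta)=a'z-\sigma\beta$ whenever $a_l'z=w_l$ for all $l\le j$;
2. $\mathbb E\beta^2\le C\tau^2h^j$;
3. $\tilde a-a$ and its derivatives in $w$ up to order $s$ are bounded by $C\eta$.

*Proof.* Item 1 follows by substitution. For item 2, $w$ is standard Gaussian and $\beta$ vanishes unless $|w|\le2h$. For item 3, $\tilde a-a$ equals $b/h$ times a smooth function of $w/h$ that is bounded together with its derivatives up to order $s$. The resulting bound is $Cb/h^{s+1}\le C\eta$. ∎

The second device handles the event on which the first one fails. It rotates two regressors through a hidden angle $\alpha$. Let $\alpha$ have a fixed smooth even density $f$ supported in $[-\epsilon_0/6,\epsilon_0/6]$, and put

$$u\triangleq(\cos\alpha,\sin\alpha)',\qquad u_\perp\triangleq(-\sin\alpha,\cos\alpha)',\qquad \kappa\triangleq\frac{\mathbb E\sin^2\alpha}{\mathbb E\cos^2\alpha}.$$

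Fix a smooth even function $\psi$ that is supported in $[-2,2]$, equals $1$ on $[-1,1]$, and has integral zero. Set $g\triangleq(1+\kappa)\psi-\kappa$, so that $g=1$ on $[-1,1]$.

**Lemma 4.** For $0\le\beta\le h\le1$, define probability densities on $\mathbb R^2$ by

$$p_\sigma(x)\triangleq\mathbb E_\alpha\Big[\varphi_1\big(u'x-\sigma\beta\sin\alpha\big)\,\varphi_1\big(u_\perp'x-\sigma\beta\cos\alpha\;g(u'x/h)\big)\Big].$$

Then $\mathrm{KL}(p_+\|p_-)\le C\beta^2h^4$.

*Proof.* Put $\mu\triangleq\sin\alpha\;u+\cos\alpha\;g(u'x/h)\,u_\perp$. Then $|\mu|\le C$ and

$$p_\sigma(x)=\varphi_2(x)\,\mathbb E_\alpha\exp\big(\sigma\beta\mu'x-\beta^2|\mu|^2/2\big).$$

Hence $p_-(x)\ge c\varphi_2(x)e^{-C|x|}$. Moreover, $p_+-p_-=2\varphi_2\,\mathbb E_\alpha[e^{-\beta^2|\mu|^2/2}\sinh(\beta\mu'x)]$, which gives

$$|p_+(x)-p_-(x)|\le C\varphi_2(x)\big(\beta\,|\mathbb E_\alpha\mu'x|+\beta^3e^{C|x|}\big).\tag{12}$$

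Since $f$ is even, the choice of $\kappa$ makes $\mathbb E[\sin\alpha\;u]=\kappa\,\mathbb E[\cos\alpha\;u_\perp]$. Therefore $\mathbb E_\alpha\mu'x=(1+\kappa)J(x)$, where

$$J(x)\triangleq\int_{-\pi}^{\pi}H(\alpha)\,(u_\perp'x)\,\psi(u'x/h)\,d\alpha$$

and $H$ is the smooth $2\pi$-periodic extension of $f(\alpha)\cos\alpha$.

If $|x|\le4h$, then $|J(x)|\le Ch$. If $|x|>4h$, the set of angles with $|u'x|\le2h$ consists of two arcs of the circle. Each is centered at a zero $\bar\alpha$ of $u'x$, and on it $u'x=\pm|x|\sin(\alpha-\bar\alpha)$. Since $u_\perp'x$ is the derivative of $u'x$ in $\alpha$, the substitution $t=u'x/h$ shows that the arc contributes

$$\pm h\int_{-2}^2H\big(\bar\alpha\pm\arcsin(ht/|x|)\big)\,\psi(t)\,dt.$$

The first factor of the integrand has second derivative in $t$ at most $Ch^2/|x|^2$ in absolute value, because $|ht|/|x|\le1/2$. Also $\int\psi=\int t\psi=0$. Taylor's theorem thus gives $|J(x)|\le Ch^3/|x|^2$.

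The two bounds on $J$ imply $\int_{\mathbb R^2}J^2\le Ch^4$. The function $\varphi_2(x)e^{C|x|}$ is bounded and integrable, so (12) yields

$$\mathrm{KL}(p_+\|p_-)\le\int\frac{(p_+-p_-)^2}{p_-}\le C\big(\beta^2h^4+\beta^6\big)\le C\beta^2h^4.\qquad∎$$

### 4.3 The price of the counter

We can now prove the main theorem.

**Theorem 2.** Consider the model (1)–(2) under Assumption 1. For every schedule with $r(\mathcal K)=1$, and in particular for the counter,

$$cM^{-2(s+1)/(2s+d+4)}\le\mathcal R(\mathcal K)\le CM^{-2(s+1)/(2s+d+4)}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $h=M^{-1/(2s+d+4)}$ and the sequence of Lemma 2, in which now $\ell=d-1$.

*The feedback laws.* Outside the scheduled windows, let $\phi_i(t)=a(t)$. For each sensor and each scheduled window, draw an independent angle $\alpha$ with density $f$. These angles form $\xi$.

Within a window, write the nominal vectors chronologically as $a_1,\dots,a_d$. The first $d-1$ are orthogonal to $e$. Use $\phi_l=a_l$ for $l\le d-2$, and let $w$ be the resulting outputs. Define $\tilde a,b,\beta$ by Lemma 3 with $j=d-2$ and $a=a_d$. The last two regressors are

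$$\begin{aligned}\phi_{d-1}&=\cos\alpha\;a_{d-1}+\sin\alpha\;\tilde a,\\ \phi_d&=-\sin\alpha\;a_{d-1}+\cos\alpha\;\tilde a+\lambda\phi_{d-1},\end{aligned}$$

where

$$\lambda\triangleq\sigma\beta\cos\alpha\;\frac{1-g(\rho/h)}{\rho-\sigma\beta\sin\alpha},\qquad \rho\triangleq y_{d-1}-\sigma(b-\beta)\sin\alpha,\tag{13}$$

and $\lambda=0$ when $|\rho|\le h$. For each fixed $\sigma$, this is a causal law of the form (2).

*Admissibility.* We have $\beta\le b\le h/2$. So the denominator in (13) has absolute value at least $h/2$ whenever $|\rho|\ge h$. It follows that $\lambda$ equals $b/h$ times a smooth function of $(w/h,y_{d-1}/h)$ that is bounded by $C$, together with its derivatives up to order $s$. Hence $\lambda$ and its derivatives in the outputs up to order $s$ are bounded by $C\eta$.

Combining this with Lemma 3, each regressor lies within $3|\alpha|+C\eta\le\epsilon_0/2+C\eta$ of its nominal value. Its derivatives of orders $1,\dots,s$ are bounded by $C\eta$. For small $\eta$, both (10) and Assumption 1 hold.

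*The distribution of a message.* The regressors arise from $a_1,\dots,a_d$ by row operations of determinant one. Thus the transmitted determinant is deterministic and is the same for both signs. The point $z$ is determined, through a linear map that does not involve $\sigma$, by

$$w=(a_1'z,\dots,a_{d-2}'z)'\qquad\text{and}\qquad x\triangleq(a_{d-1}'z,\ a_d'z)'.$$

By (3), $\phi_l'(z-\theta)=v_l$. For $l=d-1$, Lemma 3 turns this into

$$u'x=\sigma\beta\sin\alpha+v_{d-1}.$$

Since $y_{d-1}=\sigma b\sin\alpha+v_{d-1}$, we find that $\rho=u'x$ and that the denominator in (13) equals $v_{d-1}$. For $l=d$ we then obtain

$$u_\perp'x=\sigma\beta\cos\alpha-\lambda v_{d-1}+v_d=\sigma\beta\cos\alpha\;g(u'x/h)+v_d.$$

So, given $w$, the vector $x$ has the density $p_\sigma$ of Lemma 4. Under both signs, $w$ is standard Gaussian and $\beta$ is the same function of $w$.

*The divergence.* Different messages depend on disjoint sets of noises and angles, so they are independent. Lemmas 3 and 4 give

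$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le CMh^4\cdot\tau^2h^{d-2}=C\eta^2Mh^{2s+d+4}=C\eta^2.$$

For small $\eta$, (9) yields $\mathcal R(\mathcal K)\ge\eta^2h^{2s+2}/2$. ∎

As usual in minimax bounds, the hard instances depend on $M$. They require only weak feedback: the output-dependent part of each regressor has size at most $C\eta h^s$.

### 4.4 How much reuse is needed

One may hope to recover the rate $M^{-1}$ by relaxing the counter. The next theorem shows that no reuse number below the maximum $d$ is enough.

**Theorem 3.** Consider the model (1)–(2) under Assumption 1. Let $r=r(\mathcal K)\le d-1$ and $\ell=\lfloor(d-1)/r\rfloor\ge1$. Then

$$\mathcal R(\mathcal K)\ge cM^{-2(s+1)/(2s+2+\ell)}.$$

*Proof.* Take $h=M^{-1/(2s+2+\ell)}$ and the sequence of Lemma 2. Each sensor uses the following law, and we omit its index.

Let $t$ be a non-silent time in some scheduled window, and let $t_0\le t$ be the latest start of a scheduled window. The times $t_0,\dots,t_0+\ell-1$ are silent and precede $t$. Call them the *anchors* of $t$. Every scheduled window containing $t$ starts no later than $t_0$, so it also contains these anchors.

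Let $\phi(t)$ be the vector (11) formed from $a(t)$ and the $\ell$ anchors, and let $\beta(t)$ be the corresponding value of $\beta$. At all other times, use $\phi(t)=a(t)$. For small $\eta$, Lemma 3 and (10) show that Assumption 1 holds.

Put $\beta(t)=0$ at silent times. For every time in a scheduled window, define $\tilde y(t)\triangleq v(t)+\sigma\beta(t)$. By (3) and Lemma 3,

$$a(t)'z(k)=\tilde y(t),\qquad k\in\mathcal K,\ t\in W(k).$$

The determinant of a scheduled window equals its nominal value, because only multiples of unchanged rows of that window have been added to other rows. Hence the scheduled messages are a function of $\tilde y$ that does not involve $\sigma$.

At silent times, $\tilde y(t)=y(t)$. So $\beta(t)$ is the same function of the earlier values of $\tilde y$ under both signs. Given those values, $\tilde y(t)$ is Gaussian with mean $\sigma\beta(t)$ and unit variance. The scheduled windows contain at most $dM$ sensor-time pairs. Data processing, the chain rule and Lemma 3 therefore give

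$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2\sum_{i,t}\mathbb E\,\beta_i(t)^2\le CM\tau^2h^\ell=C\eta^2.$$

The result follows from (9). ∎

In contrast, $d$ overlapping messages almost surely reveal the direction of their common regressor. This allows least squares to be run from the messages alone.

**Theorem 4.** Consider the model (1)–(2) under Assumption 1. Let $T\ge3d$ and $\mathcal K=\{d-1,\dots,T\}$. Then

$$c/M\le\mathcal R(\mathcal K)\le C/M.$$

*Proof.* Here $M$ is of order $nT$. Fix a sensor and a time $t$ with $d-1\le t\le T-d+1$, and define

$$\Delta_j\triangleq z(t+j)-z(t+j-1),\qquad j=1,\dots,d-1.$$

By (3), $\phi(t+l)'\Delta_j=0$ for $0\le l<j$. On the other hand,

$$\phi(t+j)'\Delta_j=y(t+j)-\phi(t+j)'z(t+j-1).$$

Given $\xi$ and the past, this is Gaussian with unit variance, so it is almost surely nonzero. The matrix $(\phi(t+l)'\Delta_j)_{1\le l,j\le d-1}$ is thus triangular and almost surely invertible. Consequently the $\Delta_j$ span $\phi(t)^\perp$, and the messages determine the projector

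$$\Pi_i(t)\triangleq\phi_i(t)\phi_i(t)'/|\phi_i(t)|^2.$$

Summing over all sensors and all such $t$, define

$$\Gamma\triangleq\sum_{i,t}\Pi_i(t),\qquad \hat\theta\triangleq\Gamma^{-1}\sum_{i,t}\Pi_i(t)z_i(t).$$

The range of $t$ contains at least $cT$ disjoint windows. The bounds on the singular values give $\Gamma\succeq cnT\,I$ and $|\phi_i(t)|\ge c$. By (1) and (3),

$$\hat\theta-\theta=\Gamma^{-1}\sum_{i,t}\frac{\phi_i(t)v_i(t)}{|\phi_i(t)|^2}.$$

The summands are orthogonal in mean square and have bounded second moments. Hence $\mathbb E|\hat\theta-\theta|^2\le C/(nT)$.

For the lower bound, let the regressors cycle through the standard basis without feedback. The divergence between the raw data under $\pm\tau e$ is at most $CnT\tau^2$. Apply (9) with $\tau^2=c/(nT)$. ∎

## 5. Example

The simulation of Yan and Ishii (2023) has $d=2$, where the counter keeps one message in three. With feedback of smoothness $s=0$ under Assumption 1, Theorem 2 shows that a worst-case root-mean-square error $\epsilon$ requires on the order of $\epsilon^{-6}$ messages. By Theorem 4, reading the other two messages as well reduces this to the order of $\epsilon^{-2}$.

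The table lists the exponent $p$ in the minimax risk $M^{-p}$ for some other cases.

| | Counter, $s=0$ | Counter, $s=1$ | Counter, $s=2$ | All messages |
|---|---|---|---|---|
| $d=2$ | $1/3$ | $1/2$ | $3/5$ | $1$ |
| $d=4$ | $1/4$ | $2/5$ | $1/2$ | $1$ |
| $d=10$ | $1/7$ | $1/4$ | $1/3$ | $1$ |

## 6. Conclusion

We have determined the minimax rate of estimation from non-overlapping DREM messages, for bounded, uniformly exciting regressors generated by unknown local feedback. It equals the nonparametric rate for estimating a mode. Among schedules fixed in advance, the parametric rate requires reuse number $d$, and reading every message attains it.

The exact exponent for reuse numbers $2,\dots,d-1$ remains open, since Theorem 3 is only a lower bound. We have not treated randomized or data-dependent schedules. Our upper bounds use Assumption 1 and are not claimed under the Local-PE condition alone.
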